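\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\title{Tight Bounds on the Average Length for Every Huffman Tree, and the Maximum Entropy of Binary Anti-Uniform Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mohajer and Kakhbod found the largest average length of a binary Huffman code whose tree is anti-uniform. We solve this problem for every $D$-ary Huffman tree. An explicit recursion on the codeword lengths determines the exact minimum and maximum of the average length, and produces a maximizing distribution of Fibonacci type. It gives a closed form for anti-uniform codes over every code alphabet. For binary codes with at most $2^m$ internal nodes on each level, $m\ge1$, we show that the suprema of the average length and the entropy are $m+12/5$ and $m+\log_2 5$, up to an error that is doubly exponentially small in $m$. We also find the binary anti-uniform source of maximum entropy on $n\ge4$ symbols. Contrary to an earlier claim, it is never the Fibonacci distribution.
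\end{abstract}

\section{Introduction}

Let a source on $n\ge2$ symbols have distribution $\P=(p_1,\dots,p_n)$, and let $\ell=(l_1,\dots,l_n)$, with $l_1\le\dots\le l_n$, be the codeword lengths of a $D$-ary Huffman code \cite{Huf} for it. The average length and the entropy are
\[
L(\P)=\sum_{i=1}^n p_il_i,\qquad H(\P)=-\sum_{i=1}^n p_i\log p_i ,
\]
with logarithms to base $2$. For $D=2$ the redundancy is $R(\P)=L(\P)-H(\P)$. We ask what can be said about these quantities when only $\ell$ is known.

A binary code is \emph{anti-uniform Huffman} (AUH) if $\ell=(1,2,\dots,n-1,n-1)$; see \cite{EK} for the infinite version. Let $f_0=0$, $f_1=1$, $f_j=f_{j-1}+f_{j-2}$ be the Fibonacci numbers. Mohajer and Kakhbod \cite{MK,MK2} proved that AUH codes satisfy
\begin{equation}\label{mk}
L(\P)\le\frac{f_{n+3}-3}{f_{n+1}},
\end{equation}
with equality for the Fibonacci distribution $(f_{n-1},\dots,f_2,f_1,1)/f_{n+1}$. They also stated that this distribution maximizes the entropy.

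For general $\ell$, the set of sources that share an optimal code was studied by Longo and Galasso \cite{LG}. Membership in it can be tested through Gallager's sibling property \cite{Gal}, or in the binary case through the strong monotonicity of Congero and Zeger \cite{CZ}. When the tree is not prescribed, the uniform source maximizes $L$, and Manickam \cite{Man} characterized all the maximizers. Fibonacci weights on trees of maximum height also appear in the work of Vinokur \cite{Vin} on minimal integer weights, and in that of Maurras, Nguyen and Nguyen \cite{MNN} on the convex hull of the length vectors. Maximizing $L$ for a given $\ell$ is a linear program, but we know of no earlier explicit solution for general trees.

Theorem~\ref{main} gives such a solution, for every tree, every $D$, and every cost that depends only on the codeword length. The bound (\ref{mk}) is the case in which the recursion uses just one of its three rules. Corollary~\ref{dary} shows that the answer for AUH codes takes a different form when $D\ge3$. Theorems~\ref{width} and~\ref{widthH} give nearly exact bounds for binary trees with at most $2^m$ internal nodes per level; AUH trees are those with one. Theorem~\ref{ent} corrects the entropy bound of \cite{MK}, which fails for every $n\ge4$.

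Section~\ref{pre} describes the sources that belong to a given tree. Sections~\ref{secL}, \ref{secH} and~\ref{secR} treat average length, entropy and redundancy, and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

Write $h=l_n$. Throughout, $\ell$ is the vector of leaf depths of a tree in which one internal node at depth $h-1$ has $b$ children, $2\le b\le D$, and every other internal node has $D$ children. Let $n_j$ and $k_j$ be the numbers of leaves and of internal nodes at depth $j$. Both are determined by $\ell$. The \emph{width} of the tree is $\max_j k_j$.

Let $\K(\ell)$ be the set of probability vectors, with zero entries allowed, for which $\ell$ minimizes the average length among $D$-ary prefix codes with $n$ words. It is a convex polytope, and it is invariant under permutations of symbols of equal length. We often use unnormalized weights $a=(a_1,\dots,a_n)$ in place of probabilities.

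The \emph{sorted tree} of $a$ is built from the bottom. Let $W_h$ be the nonincreasing list of the leaf weights at depth $h$. Given $W_{j+1}$, cut it into consecutive blocks of $D$ entries, except that the last block of $W_h$ has $b$ entries. The block sums form the list $X_j$ of weights of the internal nodes at depth $j$. Merging $X_j$ with the leaf weights at depth $j$ gives the nonincreasing list $W_j$. We denote the first entry of $W_j$ by $M_j$.

Call a list $w_1\ge\dots\ge w_N$ \emph{$z$-admissible} if $w_N\ge z$ and, when $N>D$,
\[
w_1\le w_{N-D+1}+\dots+w_N .
\]
Deleting an entry preserves this property. The next lemma is a form of the sibling property \cite{Gal,Man}.

\begin{lemma}\label{sib}
A distribution lies in $\K(\ell)$ if and only if $W_j$ is $M_{j+1}$-admissible for $1\le j<h$.
\end{lemma}
\begin{proof}
If $\ell$ is optimal, no node of the sorted tree is lighter than a deeper node, since exchanging their subtrees would lower the average length. This gives both conditions, because the sum of the last $D$ entries of $W_j$ is the weight of a node at depth $j-1$. Conversely, the conditions make the concatenation $W_1W_2\cdots W_h$ nonincreasing. Huffman's algorithm may then merge its blocks in turn from the end, and so builds the sorted tree.
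\end{proof}

We say that a distribution is of \emph{Fibonacci type} for $\ell$ if the leaves at depth $h$ have equal positive weights, and the weight of each leaf at depth $j<h$ is either $M_{j+1}$ or an entry of $X_j$. There are finitely many such distributions. Each of them satisfies
\begin{equation}\label{bal}
M_{j+1}\le w\le DM_{j+1}\qquad\text{for all }w\in W_j,\quad j<h .
\end{equation}
Indeed, if $W_{j+1}$ is the constant list $W_h$, or is admissible with $j+1<h$, then its block sums lie in $[M_{j+1},DM_{j+1}]$. So do the leaf weights at depth $j$, and hence $W_j$ is admissible. By Lemma~\ref{sib}, distributions of Fibonacci type lie in $\K(\ell)$.

\section{Average Length}\label{secL}

Let $c(1),\dots,c(h)$ be arbitrary real costs, and put
\[
C(\ell,c)=\max_{\P\in\K(\ell)}\sum_{i=1}^n p_i\,c(l_i).
\]
The choice $c(j)=j$ gives the largest average length $L^{\max}(\ell)$, and $c(j)=-j$ gives $-L^{\min}(\ell)$. By convexity, every value between $L^{\min}(\ell)$ and $L^{\max}(\ell)$ occurs.

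The following recursion tests a real number $\mu$. It keeps a list $\gamma$ and a \emph{carry} $\kappa$. Start with $\gamma=(0)$ and $\kappa=0$, put $c(0)=\mu$, and do the following for $j=1,\dots,h$.

\begin{description}
\item[Expansion.] Replace each entry $g$ of $\gamma$ by $D$ copies of $g+c(j)-c(j-1)$. If $j=h$, the last entry gets only $b$ copies. Then add $\kappa$ to the first entry and reset $\kappa$ to $0$.
\item[Reduction.] If $j<h$, perform $n_j$ steps. In each step, let $\gamma=(\gamma_1,\dots,\gamma_N)$ be the current list and let $r$ be the number of its entries that are $\le0$.
\begin{itemize}
\item[(A)] If $r=N$, delete $\gamma_N$ and add it to $\kappa$.
\item[(B)] If $0<r<N$, replace $\gamma_r,\gamma_{r+1}$ by their sum.
\item[(C)] If $r=0$ and $N>D$, delete $\gamma_1$ and add it to each of the last $D$ entries.
\end{itemize}
If a step is due with $r=0$ and $N\le D$, the run \emph{halts}.
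\end{description}
If the run does not halt, let $\sigma$ be the sum of the final list. The number $\mu$ is \emph{accepted} if the run does not halt and $\sigma\le0$. Otherwise it is \emph{rejected}. The rules keep $\kappa\le0$ and keep $\gamma$ nondecreasing; for (B) this follows from $\gamma_r\le\gamma_r+\gamma_{r+1}\le\gamma_{r+1}$.

A run can be \emph{reversed} to produce weights. To \emph{undo} a step at depth $j$ is to insert one leaf weight into a list $w'$ of $N-1$ weights, as follows.
\begin{itemize}
\item[(A)] Append $z=M_{j+1}$.
\item[(B)] Insert a second copy of $w'_r$ next to the first.
\item[(C)] Put the sum of the last $D$ entries of $w'$ in front.
\end{itemize}
If the run does not halt, give weight $1$ to the leaves at depth $h$. For $j=h-1,\dots,1$, obtain $W_j$ from $X_j$ by undoing the steps at depth $j$ in reverse order. If the run halts at depth $j$ with a list of length $N$, give weight $0$ to all deeper leaves, begin with the list $(1,0,\dots,0)$ of length $N$, and undo the steps already performed in the same way. Here $N>k_j$, so the starting list contains the $k_j$ zeros of $X_j$.

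\begin{theorem}\label{main}
Let $\ell$ be the length vector of any $D$-ary Huffman tree.
\begin{enumerate}
\item[(i)] For arbitrary costs, $C(\ell,c)\le\mu$ if and only if $\mu$ is accepted. If the run ends with $\sigma=0$, then $C(\ell,c)=\mu$, and the reversed run gives a maximizing distribution.
\item[(ii)] If $c(1)\le\dots\le c(h)$, then the run for $\mu=C(\ell,c)$ uses only rules (A) and (B) and ends with $\sigma=0$. The resulting maximizer is of Fibonacci type.
\end{enumerate}
In particular, $L^{\max}(\ell)$ is the unique $\mu$ whose run with $c(j)=j$ ends with $\sigma=0$.
\end{theorem}

The proof needs two lemmas. The first shows that one step accounts for one leaf, wherever that leaf stands in the sorted list.

\begin{lemma}\label{step}
Suppose that a step turns $(\gamma,\kappa)$ into $(\gamma',\kappa')$. Let $w$ be a $z$-admissible list of the same length as $\gamma$, and let $w'$ be obtained by deleting any one entry. Then
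\begin{equation}\label{stepeq}
\sum_i\gamma_iw_i+\kappa z\le\sum_i\gamma'_iw'_i+\kappa'z .
\end{equation}
Equality holds whenever $w$ is obtained from $w'$ by undoing the step.
\end{lemma}
\begin{proof}
The two lists interlace: $w_i\ge w'_i$ for $i<N$, and $w_i\le w'_{i-1}$ for $i>1$. Also $w_N\ge z$.

In case (A) all coefficients are nonpositive, so the left side does not decrease when $w$ is replaced by $(w'_1,\dots,w'_{N-1},z)$. In case (B), replace $w_i$ by $w'_i$ for $i\le r$ and by $w'_{i-1}$ for $i>r$. In case (C), replace $w_i$ by $w'_{i-1}$ for $i>1$, and use
\[
w_1\le w_{N-D+1}+\dots+w_N\le w'_{N-D}+\dots+w'_{N-1}
\]
for the first entry. In each case no term decreases, the new list is the one given by undoing the step, and the new value is the right side of (\ref{stepeq}).
\end{proof}

\begin{lemma}\label{rev}
The weights given by any reversed run lie in $\K(\ell)$ after normalization.
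\end{lemma}
\begin{proof}
Consider the steps at one depth. After a step (A) all entries are nonpositive, and after a step (C) all are positive. A step (B) lowers $r$ by at most one. This gives the following fact.
\begin{quote}
$(*)$ If a step is due with $r=0$, then all steps at this depth before the first such moment are of type (B), and the $i$-th last of them has $r\le i$. All later steps at this depth are of type (C).
\end{quote}

Suppose that the run halts at depth $j$. If a step (C) preceded the halt at this depth, then $N=D$ at the halt, and undoing each step (C) puts a $1$ in front. When the $i$-th last step (B) is undone, the list begins with at least $i$ ones, so by $(*)$ another $1$ is inserted. Thus $W_j$ consists of ones followed by at most $D-1$ zeros, and it is $0$-admissible. The deeper lists are zero and are admissible too.

Now proceed upwards from $W_h$, or from the depth of the halt. Suppose that $W_{j+1}$ has been built, and put $z=M_{j+1}$. As in the proof of (\ref{bal}), the entries of $X_j$ lie in $[z,Dz]$. If no step (C) occurs at depth $j$, the insertions keep the list sorted and within $[z,Dz]$, so $W_j$ is $z$-admissible. Otherwise $k_j\ge D$. Let $y\ge Dz$ be the sum of the last $D$ entries of $X_j$. Undoing each step (C) inserts $y$, and by $(*)$ so does undoing each step (B). Hence $W_j=(y,\dots,y,X_j)$, which is sorted and $z$-admissible. Lemma~\ref{sib} completes the proof.
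\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For weights $a$, put $F(a)=\sum_i a_i(c(l_i)-\mu)$. We follow the run together with a list $w$ of node weights from the sorted tree of $a$, starting with $w=X_0$. The expansion at depth $j$ changes $w$ from $X_{j-1}$ to $W_j$, and each step at depth $j$ deletes one leaf from $w$. At depth $j$ define
\[
\Phi=\sum_i\gamma_iw_i+\kappa M_{j+1}+\sum_{i:\,l_i>j}a_i\bigl(c(l_i)-c(j)\bigr),
\]
where the carry term is absent for $j=h$.

Initially $\Phi=F(a)$. An expansion leaves $\Phi$ unchanged, because the entries of $X_{j-1}$ are the block sums of $W_j$, the first entry of $W_j$ is $M_j$, and the sum of $W_j$ is $\sum_{l_i\ge j}a_i$. If $a\in\K(\ell)$, no step decreases $\Phi$, by Lemmas~\ref{sib} and~\ref{step}. Therefore
\begin{equation}\label{dual}
F(\P)\le\sigma p_n
\end{equation}
if the run does not halt and $\P\in\K(\ell)$ is constant on the leaves at depth $h$. For the weights of the reversed run, $\Phi$ is constant. Thus $F(a)=\sigma$ for those weights if the run does not halt, and $F(a)=\gamma_1>0$ if it does.

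(i) Averaging the probabilities at depth $h$ preserves both $F$ and membership in $\K(\ell)$. So if $\mu$ is accepted, (\ref{dual}) gives $C(\ell,c)\le\mu$. If $\mu$ is rejected, the reversed run has $F(a)>0$, and $C(\ell,c)>\mu$ by Lemma~\ref{rev}. If $\sigma=0$, the reversed run has $F(a)=0$ and attains the value $\mu$.

(ii) Suppose that the run for some $\mu$ has a step due with $r=0$, and take the first such moment. The carry is then $0$. Give weight $1$ to the leaves at depth $h$. Working upwards, give weight $M_{j+1}$ to each leaf at a depth $j<h$ whose step has not been performed, and undo the steps that have been performed. These weights are of Fibonacci type, and $F(a)$ equals the value of $\Phi$ at the chosen moment. That value is positive, since $\gamma$ and $w$ are positive and the costs are nondecreasing.

If $r=0$ never occurs and $\mu$ is rejected, then the reversed run is itself of Fibonacci type and has $F(a)=\sigma>0$. Hence every $\mu<C(\ell,c)$ is exceeded by the cost of a distribution of Fibonacci type. There are finitely many of these, so one of them, say $\P$, attains $C(\ell,c)$.

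Now take $\mu=C(\ell,c)$. No member of $\K(\ell)$ has $F>0$, so $r=0$ never occurs. By (i) we have $\sigma\le0$, and (\ref{dual}) gives $0=F(\P)\le\sigma p_n$ with $p_n>0$. So $\sigma=0$.
\end{proof}

\begin{remark}
A run takes $O(Dn)$ arithmetic operations. A reversed run gives integer weights with sum at most $D^{2h}$, since $M_j\le D^2M_{j+1}$ above the depth where it starts. By the proof of (i), one of these finitely many weight vectors attains $C(\ell,c)$. So $L^{\min}(\ell)$ and $L^{\max}(\ell)$ are fractions with denominators at most $D^{2h}$, and bisection determines them exactly in $O(h\log D)$ runs.
\end{remark}

\begin{remark}
Take $D=2$, $\ell=(2,2,3,3,4,4,5,5,5,5)$, $c(j)=j$ and $\mu=16/5$. After the expansions at depths $2,3,4,5$, the list $5\gamma$ is
\[
(-6,-6,-6,-6),\quad(-13,-1,-1,-1),\quad(-10,-8,4,4),\quad(-5,-5,5,5).
\]
So $L^{\max}(\ell)=16/5$, attained by $(4,4,2,2,2,2,1,1,1,1)/20$. The direct analogue of the Fibonacci distribution, in which every leaf is as light as the deeper nodes allow, gives only $28/9$.
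\end{remark}

\begin{remark}
To recover (\ref{mk}), let $h=n-1$ and $\mu=(f_{h+4}-3)/f_{h+2}$. Put $\lambda_0=0$ and $\lambda_j=1+f_j(\mu-2)-f_{j-1}$ for $j\ge1$. As long as only rule (A) has been used, the expansion at depth $j$ gives $(-\lambda_j-\lambda_{j-1},-\lambda_j)$. For $1\le j<h$,
\[
f_{h+2}\lambda_j=f_{h+2}-3f_j+(-1)^{j-1}f_{h+2-j}\ge0,
\]
because $f_{h+2}=f_jf_{h+3-j}+f_{j-1}f_{h+2-j}$. So rule (A) is used throughout, and $\sigma=-2\lambda_h-\lambda_{h-1}=0$.
\end{remark}

The $D$-ary AUH tree has $D-1$ leaves at each depth $1,\dots,h-1$ and $b$ leaves at depth $h$. For $D\ge3$, rules (A) and (B) alternate from one depth to the next.

\begin{corollary}\label{dary}
For $D\ge3$, the largest average length of a $D$-ary AUH code of depth $h$ is
\[
L_h=\Lambda-\frac{\Lambda-L_*}{(2D-1)^{\lfloor(h-1)/2\rfloor}},\qquad \Lambda=\frac{3D-1}{2D-2},
\]
where $L_*=1$ for odd $h$, and $L_*=(D-1+2b)/(D-1+b)$ for even $h$.
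\end{corollary}
\begin{proof}
These numbers satisfy $1\le L_h<\Lambda\le2$ and $(2D-1)L_h=3D-1+L_{h-2}$. We show that the run for $\mu=L_h$ ends with $\sigma=0$. This is clear for $h=1$. For $h\ge2$, depth $1$ uses rule (A) and leaves the carry $(D-1)(1-\mu)$. If $h=2$, then $\sigma=b(2-\mu)+(D-1)(1-\mu)=0$.

If $h\ge3$, the last $D-1$ entries at depth $2$ equal $2-\mu>0$, and all $D$ entries sum to $3D-1-(2D-1)\mu=-L_{h-2}<0$. So $D-1$ steps (B) leave the single entry $-L_{h-2}$ and no carry. From the next expansion on, the run coincides with the run for depth $h-2$ and the value $L_{h-2}$.
\end{proof}

We next bound the average length for all binary trees of a given width. For width $1$, the supremum of (\ref{mk}) is $(3+\sqrt5)/2\approx2.618$. For $m\ge1$ put
\[
\varepsilon_m=2/f_{m+5+2^{m-1}} .
\]
The first values are $2/13$, $1/17$, $1/72$ and $2/1597$.

\begin{theorem}\label{width}
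Let $m\ge1$. The supremum of the average length over all binary Huffman codes of width at most $2^m$, on any finite number of symbols, satisfies
\[
m+\frac{12}5\le\sup L(\P)\le m+\frac{12}5+\varepsilon_m .
\]
\end{theorem}

This theorem and its counterpart for the entropy both follow from one estimate.

\begin{lemma}\label{key}
Let $D=2$, $m\ge1$ and $s=m+2$. Put $c(j)=j$ for $1\le j\le s$, and $c(j)=j-1$ for $j>s$. If $\ell$ has width at most $k=2^m$, then $C(\ell,c)\le s+\varepsilon_m$.
\end{lemma}
\begin{proof}
By Theorem~\ref{main}(ii), it suffices to consider a distribution of Fibonacci type. Let $y_j$ be the second entry of $W_j$, and put $M_j=y_j=2^{h-j}M_h$ for $j>h$. For $j<h$ the first entry of $X_j$ is $M_j$. Together with (\ref{bal}), this gives
\begin{equation}\label{spine}
M_{j-1}=M_j+y_j,\qquad M_{j+1}\le y_j\le M_j\qquad(j\ge1).
\end{equation}
Consequently $M_j=\sum_{i>j}y_i$ and $M_{j+1}\ge M_j/2$. The usual Fibonacci argument (compare \cite{KN}) gives $1=M_0\ge f_{j+1}M_j+f_jM_{j+1}$, and so
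\begin{equation}\label{decay}
M_j\le2/f_{j+3}.
\end{equation}
Neither (\ref{spine}) nor (\ref{decay}) uses the bound on the width.

Let $T_j=\sum_{l_i>j}p_i$, which is the total weight of the internal nodes at depth $j$. Then
\[
\sum_ip_ic(l_i)-s=G-B,\qquad G=\sum_{j>s}T_j,\qquad B=\sum_{l_i<s}p_i(s-l_i).
\]
It suffices to prove three inequalities:
\begin{equation}\label{three}
B\ge\min\{kM_s,2M_2\},\qquad G\le2M_2,\qquad G\le kM_s+\varepsilon_m .
\end{equation}

A leaf at depth $l=m+1$ contributes at least $M_s=2^{-l}\cdot2kM_s$ to $B$. A leaf at depth $l\le m$ contributes at least $2M_{l+1}\ge2^{-l}\cdot4M_2$. The sum of $2^{-l}$ over all these leaves is $1-k_{m+1}2^{-m-1}\ge1/2$. This proves the first inequality.

Pad the lists $W_j$ with zeros. The first $2u$ entries of $W_{j+1}$ sum to at most the first $u$ entries of $W_j$. Since $T_{m+i}$ is at most the sum of the first $2^m$ entries of $W_{m+i}$, we get $T_{m+i}\le M_i$. Hence
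\[
G\le M_3+\sum_{i\ge4}M_i\le M_3+\sum_{i\ge3}y_i=M_3+M_2\le2M_2 .
\]

For the third inequality, put $e_j=\max\{0,y_j-y_{j-1}/2\}$ and $E=\sum_{j>s}e_j$. Every pair of siblings in $W_j$ after the first has total weight at most $\min\{2y_j,y_{j-1}\}=2(y_j-e_j)$. So for $j>s$,
\[
T_j\le M_j+y_j+(k-2)(y_j-e_j),
\]
and summing gives
\[
G\le kM_s+\sum_{j>s}(M_j-y_j)-(k-2)E .
\]
For $j>s$ we have $M_j-y_j=2\sum_{i>j}(y_i-y_{i-1}/2)\le2E$. Thus the first $k/2-1$ terms of the remaining sum total at most $(k-2)E$. For the other terms, use $M_j-y_j\le M_j-M_{j+1}$. They total at most $M_{s+k/2}$, which is at most $\varepsilon_m$ by (\ref{decay}). This proves (\ref{three}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}]
By Theorem~\ref{main}(ii), we may take $\P$ of Fibonacci type. In the notation of Lemma~\ref{key}, we have $T_s\le M_2\le2/5$. Therefore
\[
L(\P)=\sum_ip_ic(l_i)+T_s\le m+\tfrac{12}5+\varepsilon_m .
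\]

For the lower bound, take a truncated Golomb tree \cite{Gol} with $k$ leaves at each depth $m+1,\dots,h-1$ and $2k$ leaves at depth $h\ge m+4$. Its width is $k$. Put
\begin{equation}\label{rice}
p_i=2^{s-c(l_i)}/(5k).
\end{equation}
A leaf at depth $j\in\{m+1,m+2\}$ has weight $M_{j+1}$, and at each greater depth all nodes have equal weight. The depths $m+1$ and $m+2$ carry mass $2/5$ and $1/5$, and the greater depths together carry $2/5$. So (\ref{rice}) is a distribution of Fibonacci type. Depth $m+2+i<h$ carries mass $\frac25 2^{-i}$ for $i\ge1$. Hence $L(\P)\to m+\frac25+\frac25+\frac85=m+\frac{12}5$ as $h\to\infty$.
\end{proof}

\section{Entropy}\label{secH}

From now on $D=2$. Theorem~2 of \cite{MK} states that the Fibonacci distribution has the largest entropy among AUH sources on $n$ symbols. For $n=4$ its entropy is $\log5-2/5\approx1.922$. However, the distribution
\[
(2,\sqrt2,1,1)/(4+\sqrt2)
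\]
is also AUH, and its entropy is $\log(1+2\sqrt2)\approx1.937$. The gap lies in case (ii) of the proof in \cite{MK}. The function $\beta$ used there needs to increase up to $f_{n-1}/f_{n+1}$, but for $n=4$ it peaks at $2/(4+\sqrt2)<2/5$.

To state the correct bound, let $n\ge4$ and $1\le x\le2$. Define $\P_n(x)$ by normalizing the weights
\[
a_j=2f_{n-2-j}+xf_{n-3-j}\quad(1\le j\le n-3),\qquad a_{n-2}=x,\qquad a_{n-1}=a_n=1,
\]
whose sum is $2f_{n-1}+xf_{n-2}$. Read from the end, they are $1,1,x,2,2+x,4+x,\dots$. They are nonincreasing in $j$, and $a_j=\sum_{i\ge j+2}a_i$ for $j\le n-3$. So $\P_n(x)$ is AUH by Lemma~\ref{sib}. The Fibonacci distribution is $\P_n(1)$.

\begin{theorem}\label{ent}
For every $n\ge4$, the equation
\begin{equation}\label{root}
\sum_{j=1}^{n-2}(-1)^jf_j\log\frac{a_j}{a_{j+1}}=0
\end{equation}
has exactly one solution $x_n$ in $[1,2]$, and $1<x_n<2$. Every binary AUH source $\Q$ on $n$ symbols satisfies
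\[
H(\Q)\le H(\P_n(x_n)),
\]
with equality only for $\Q=\P_n(x_n)$. In particular, the Fibonacci distribution is not a maximizer.
\end{theorem}

The proof uses Lagrange multipliers, which the next lemma supplies. Write $d_j=\log(a_j/a_{j+1})$.

\begin{lemma}\label{mult}
Equation (\ref{root}) has a solution in $(1,2)$. For each solution in $[1,2]$, there are numbers $\lambda_0,\dots,\lambda_{n-1}\ge0$ with $\lambda_0=\lambda_{n-2}=\lambda_{n-1}=0$ and
\begin{equation}\label{lam}
\lambda_{j-1}+\lambda_j-\lambda_{j+1}=d_j\qquad(1\le j\le n-2).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=(\sqrt5-1)/2$, so that $t^2=1-t$. For any $x\in[1,2]$ define
\begin{align*}
v_{n-1}&=0,& v_j&=t(v_{j+1}+d_j)&&(1\le j\le n-2),\\
\lambda_0&=0,&\lambda_j&=v_j-t\lambda_{j-1}&&(1\le j\le n-1).
\end{align*}
Substituting $v_j=\lambda_j+t\lambda_{j-1}$ in $d_j=v_j/t-v_{j+1}$ gives (\ref{lam}). Multiply (\ref{lam}) by $(-1)^jf_j$, sum over $j$, and use $\lambda_{n-1}=-t\lambda_{n-2}$. The left side of (\ref{root}) becomes $(-1)^n(f_{n-1}+tf_{n-2})\lambda_{n-2}$. So (\ref{root}) is equivalent to $\lambda_{n-2}=0$.

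We have $d_{n-2}=\log x$ and $d_{n-3}=1-\log x$. If $n\ge5$, then $a_{n-4}/a_{n-3}\in[3/2,2]$. For $j\le n-5$, the relation $a_j=a_{j+1}+a_{j+2}$ gives $a_j/a_{j+1}\in[3/2,5/3]$. It follows that
\[
v_{n-3}=t^2\log x+t(1-\log x)\ge t^2,\qquad v_j\ge t\log\tfrac32\quad(j\le n-4),
\]
so $v_j>1/3$ for $1\le j\le n-3$. In particular $\lambda_1=v_1>0$. The definitions also give
\begin{equation}\label{two}
\lambda_j=t^2(v_{j+1}+d_j-d_{j-1}+\lambda_{j-2})\qquad(2\le j\le n-2).
\end{equation}
For $2\le j\le n-4$ we have $d_j-d_{j-1}\ge-\log(10/9)>-1/3$. By induction, $\lambda_j\ge0$ for $0\le j\le n-4$ and every $x\in[1,2]$.

Finally,
\[
\lambda_{n-2}=t(\log x-\lambda_{n-3}).
\]
At $x=2$ this is positive, because $\lambda_{n-3}\le v_{n-3}=t^2<1$. At $x=1$ it is negative, because $\lambda_{n-3}>0$. For $n=4$ the last inequality was shown above, and for $n\ge5$ it follows from (\ref{two}), since $d_{n-3}=1>d_{n-4}$. By continuity there is a solution in $(1,2)$. At any solution, $\lambda_{n-3}=\log x\ge0$ and $\lambda_{n-1}=-t\lambda_{n-2}=0$.
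\end{proof}

\begin{proof}[Proof of Theorem~\ref{ent}]
Let $x\in[1,2]$ solve (\ref{root}), and let $\P=\P_n(x)$. Take the numbers $\lambda_j$ from Lemma~\ref{mult}, and put $\lambda_n=0$ and $\mu=\lambda_1-\log p_1$. By (\ref{lam}) and induction on $i$,
\[
-\log p_i=\mu-\lambda_i+\sum_{j=1}^{i-2}\lambda_j\qquad(1\le i\le n).
\]
An AUH source $\Q=(q_1,\dots,q_n)$ satisfies $q_j\ge\sum_{i\ge j+2}q_i$ for $j\le n-3$, by Lemma~\ref{sib}. Gibbs' inequality therefore gives
\[
H(\Q)\le-\sum_iq_i\log p_i=\mu-\sum_{j=1}^{n-3}\lambda_j\Bigl(q_j-\sum_{i\ge j+2}q_i\Bigr)\le\mu .
\]
Both inequalities are equalities for $\Q=\P$, and the first is strict otherwise. So $\P$ is the unique maximizer. Different values of $x$ give different distributions, so the solution of (\ref{root}) is unique as well.
\end{proof}

\begin{remark}
We have $x_4=\sqrt2$, and $x_5\approx1.090$ solves $x^3(2+x)=4$. As $n\to\infty$, the $j$-th entry of $\P_n(x_n)$ tends to $t^{j+1}$, and the entries decay geometrically, uniformly in $n$. So the limiting value of the maximum entropy given in \cite{MK} remains correct.
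\end{remark}

For wider trees, Lemma~\ref{key} gives the following bound.

\begin{theorem}\label{widthH}
Let $m\ge1$. The supremum of the entropy over all finite sources with a binary Huffman code of width at most $2^m$ satisfies
\[
m+\log5\le\sup H(\P)\le m+\log5+\varepsilon_m .
\]
\end{theorem}
\begin{proof}
Take $s$ and $c$ as in Lemma~\ref{key}. By Kraft's equality, $\sum_i2^{-c(l_i)}=1+k_s2^{-s}\le5/4$. Gibbs' inequality and Lemma~\ref{key} give
\[
H(\P)\le\sum_ip_ic(l_i)+\log\sum_i2^{-c(l_i)}\le s+\varepsilon_m+\log\tfrac54=m+\log5+\varepsilon_m .
\]
The source (\ref{rice}) has $H(\P)=m+\log5+L(\P)-\frac25-s$, which tends to $m+\log5$ as $h\to\infty$.
\end{proof}

\section{Redundancy}\label{secR}

AUH codes can have redundancy arbitrarily close to $1$ \cite{MK}. The maximizers in Theorem~\ref{main}(ii), however, always have small redundancy. This locates the maximum entropy $H^{\max}(\ell)=\max_{\P\in\K(\ell)}H(\P)$ for every binary tree.

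\begin{theorem}\label{red}
Let $\rho=10/3-2\log3<0.164$. For every binary Huffman length vector $\ell$, each distribution of Fibonacci type has redundancy at most $\rho$. Consequently,
\[
L^{\max}(\ell)-\rho\le H^{\max}(\ell)\le L^{\max}(\ell).
\]
\end{theorem}
\begin{proof}
We use Gallager's telescoping argument \cite{Gal}. Let $\psi(\delta)=1-H(\frac{1+\delta}2,\frac{1-\delta}2)$. This function is convex, with $\psi(0)=0$ and $\psi(1/3)=\rho/2$. By the chain rule for entropy,
\[
R(\P)=\sum(u+v)\,\psi\Bigl(\frac{u-v}{u+v}\Bigr),
\]
where the sum runs over the pairs of sibling weights $u\ge v$ in the sorted tree. By (\ref{bal}), and since $W_h$ is constant, $u\le2v$. So the argument of $\psi$ is at most $1/3$, and each term is at most $\frac32\rho(u-v)$. The list $W_1\cdots W_h$ is nonincreasing, so $\sum(u-v)\le M_1\le2/3$ by (\ref{decay}). Hence $R(\P)\le\rho$. The bounds on $H^{\max}(\ell)$ follow from Theorem~\ref{main}(ii) and $H\le L$.
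\end{proof}

\section{Conclusion}\label{con}

The exact range of the average length, known for binary anti-uniform codes, is now determined for every $D$-ary Huffman tree, and its upper end is always attained by a distribution of Fibonacci type. For the entropy we found the exact maximum for binary anti-uniform trees, and the maximum to within $0.164$ bit for every other binary tree. We have not determined the exact maximum entropy for a general tree, nor the exact suprema inside the intervals of length $\varepsilon_m$ in Theorems~\ref{width} and~\ref{widthH}.

\end{document}
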